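# Over-Dispersed Topic Modeling: Minimax Rates, Effective Anchor Words, and Vocabularies Larger Than the Corpus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Poisson version of the probabilistic latent semantic indexing model in which each document uses its own independently perturbed copy of every topic. It includes topic-specific zero inflation and negative binomial over-dispersion. There are $n$ documents of mean length $N\le p$, a vocabulary of $p$ words, and a fixed number $K$ of topics. Topics and weights are well conditioned, and word probabilities are $O(1/p)$. The perturbations have light tails and variance of order $\sigma^2\le1$, and satisfy a separation condition. Each topic has $q\le\min\{N,p/(2K)\}$ known anchor words, possibly none.

For $nN^2\gtrsim p\log^6(np)$, we determine the minimax rates, with no logarithmic loss, for the topics, the weights of a document, and the corpus-wide topic prevalence. A polynomial-time estimator attains them without knowing $\sigma$. The rates depend on $q$ and $\sigma$ only through an effective number of anchor words, $q+\sigma^4N/\{1+p/(nN)\}$. In particular, dispersion $\sigma^2\asymp N^{-1/2}$ already gives the anchor-word rate for the topics. For $q=0$, $\sigma\asymp1$ and $N\to\infty$, the weights are consistently estimable if and only if $p=o(nN^{3/2})$, although the topics require $p=o(nN)$. Entrywise confidence intervals are constructed when $p=o(nN)$ and the effective number of anchor words is large enough.

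**Keywords:** Anchor words; Confidence intervals; Minimax rates; Over-dispersion; Topic modeling; Zero inflation

## 1. Introduction

Topic models summarize a large collection of documents by a few distributions over words. In the probabilistic latent semantic indexing (pLSI) model of Hofmann (1999), the expected word frequencies form a product $AW$. The columns of the word-topic matrix $A\in\mathbb R^{p\times K}$ are the topics. The $i$th column $w_i$ of the topic-document matrix $W\in\mathbb R^{K\times n}$ holds the topic weights of document $i$, and the words are sampled independently from $Aw_i$.

Optimality theory for this model usually rests on two assumptions. The first is that each topic has an anchor word, which occurs in no other topic (Donoho and Stodden 2004; Arora, Ge, and Moitra 2012). Without some such condition, $AW$ does not determine its factors. The second is multinomial sampling, although real counts have too many zeros and too many repetitions (Church and Gale 1995). Wu, Zhang, and Cai (2022) developed estimators and confidence intervals under both assumptions. They closed by asking for a replacement for the first, and for an extension of the second to zero inflation and over-dispersion.

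In this article, we treat the two questions together. When the excess variation arises within topics, it carries information about the factorization, and we measure this information on the same scale as that of anchor words. Suppose that the rate of each word in each topic is multiplied, in each document, by an independent factor with mean one and variance of order $\sigma^2$. Suppose also that $q\ge0$ anchor words per topic are known. Put

$$
\varepsilon^2=\frac{p}{nN},\qquad q_*=q+\frac{\sigma^4N}{1+\varepsilon^2}.
$$

Under the conditions of Section 4, which include fixed $K$, $N\le p$, $\sigma\le1$ and $nN^2\gtrsim p\log^6(np)$, the minimax rates in $\ell_1$ loss are as follows.

| Target | Minimax rate |
|---|---|
| Word-topic matrix $A$ | $\min\{1,\ \varepsilon+\varepsilon/\sqrt{q_*}\}$ |
| Weights $w_i$ of one document | $\min\{1,\ \sqrt{(1+\varepsilon^2)/N}+\varepsilon/\sqrt{q_*}\}$ |
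| Prevalence $\bar w=n^{-1}\sum_iw_i$ | $\min\{1,\ \varepsilon/\sqrt{q_*}\}$ |

When $p\le nN$, over-dispersion is therefore worth about $\sigma^4N$ known anchor words per topic. A vanishing amount of it can replace one anchor word. A constant amount estimates the prevalence faster, by a factor $\sqrt N$, than one anchor word per topic does under pure Poisson sampling.

The most unexpected regime is $p\gg nN$, where the vocabulary is larger than the entire corpus. Most words are then never observed, $A$ cannot be estimated, and any given anchor word is absent with probability tending to one. Nevertheless, for $\sigma\asymp1$, the weights can be recovered without anchor words as long as $p\ll nN^{3/2}$. The information comes from words that occur twice in one document and once in another. There are about $n^2N^3/p^2$ such coincidences, and our lower bound shows that no other feature of the data improves the threshold.

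### 1.1. Related Work

Under the anchor words assumption and for fixed $K$, the minimax $\ell_1$ rate for $A$ is $\sqrt{p/(nN)}$ up to logarithmic factors (Bing, Bunea, and Wegkamp 2020; Ke and M. Wang 2024; Ke and J. Wang 2024). Estimation of the weights is studied by Wu, Zhang, and Cai (2022) and Bing et al. (2022), and under anchor documents by Klopp et al. (2023). All of these results assume multinomial sampling.

Guarantees without anchors mostly use geometry or a parametric law for the weights. Huang, Fu, and Sidiropoulos (2016) and Chen et al. (2023) assume that one factor is sufficiently scattered. The latter obtain an error of order $N^{-1/2}$, up to a logarithm, for a fixed vocabulary. Anandkumar et al. (2012), Do et al. (2025), and Nguyen and Ho (2026) assume Dirichlet weights. Here the weights are deterministic and may all lie far from the boundary of the simplex.

Models with document-specific copies of the topics are not new. Doyle and Elkan (2009) proposed one for bursty text, and Rahmani et al. (2019) and Fallik and Friedman (2025) use sample-specific sources in genomics. It is also an old idea that changing variances can fix the rotation in a factor model (Sentana and Fiorentini 2001; Pham and Cardoso 2001; Rigobon 2003). Our concern is how much information this mechanism provides when the counts are sparse and the weights are unobserved.

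Several of our tools are borrowed. These are simultaneous diagonalization (Leurgans, Ross, and Abel 1993), conditionally independent views (Anandkumar, Hsu, and Kakade 2012), instruments for polynomial regression with measurement error (Hausman et al. 1991), spectral methods for unbalanced matrices (Florescu and Perkins 2016), and moment comparison for Poisson mixtures (Wu and Yang 2020).

### 1.2. Contribution

The contribution is three-fold. First, we construct one estimator that attains the three rates above. It needs no parametric form for the perturbations and adapts to $\sigma$. Second, we prove matching lower bounds. To our knowledge, these are the first minimax rates for topic models with over-dispersion, and the threshold $p\asymp nN^{3/2}$ is new. Third, when $p=o(nN)$ and $q_*$ is large enough, we give confidence intervals for entries of $A$ and $W$ that need no anchor words and allow the entry to be zero.

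### 1.3. Organization

Section 2 describes the model and Section 3 the algorithms. Section 4 gives the upper and lower bounds, Section 5 treats inference, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Problem Formulation

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal L_1(X,X')=\sum_{j,k}|X_{jk}-X'_{jk}|$. The standard basis vectors are $\mathbf e_k$, and $\mathbf 1$ is the vector of ones. The submatrix of $Y$ with rows $J$ and columns $I$ is $Y_{JI}$. For vectors $x,y$, let $x\odot y=(xy^\top+yx^\top)/2$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n,N,p,q,\sigma$.

### 2.2. Model Setup

Let $K\ge2$, and let the columns of $A$ and $W$ be deterministic probability vectors. The count of word $j$ in document $i$ is

$$
Y_{ji}\mid\xi\ \sim\ \operatorname{Poisson}\Big(N\sum_{k=1}^KA_{jk}\,\xi_{jki}\,w_{ki}\Big),\tag{1}
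$$

independently over $(j,i)$. The multipliers $\xi_{jki}\ge0$ are independent with mean one. Their unknown laws may depend on $(j,k)$ but not on $i$. We treat $K$ and $N$ as known.

The mean of $Y$ is $NAW$. If $\xi\equiv1$, the document lengths are Poisson, and conditionally on them (1) is the pLSI model.

Write $B=pA$, with rows $b_j^\top$, and put

$$
m=N/p,\qquad v_{jk}=\operatorname{Var}(B_{jk}\xi_{jki}),\qquad v_j=(v_{j1},\dots,v_{jK}).
$$

Then

$$
\mathbb EY_{ji}=m\,b_j^\top w_i,\qquad \mathbb E\,Y_{ji}(Y_{ji}-1)=m^2\{(b_j^\top w_i)^2+w_i^\top\operatorname{diag}(v_j)w_i\}.\tag{2}
$$

The first identity is unchanged by a change of basis in $\mathbb R^K$. The last term of the second is a quadratic form that is diagonal in the topic basis. In addition to $\varepsilon$ and $q_*$, we use

$$
\eta^2=\frac{1+\varepsilon^2}{N},\qquad \rho=\frac{\varepsilon}{\sqrt{q_*}}.
$$

Thus $q_*=q+\sigma^4/\eta^2$, and $\rho=\infty$ if $q_*=0$.

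## 3. Methodologies

The procedure first estimates $Hw_i$ and $H^{-\top}b_j$, where $H$ is an unknown invertible matrix. It then estimates $H$. The vocabulary is divided into blocks, so that scores of one document computed from different blocks have independent errors. Products of these scores estimate polynomials in $w_i$ without bias.

### 3.1. Recovery up to a Change of Basis

Put $u^*=4$ if $u=3$, and $u^*=3$ otherwise. For a word $j$ in block $J_u$, put $j^*=u^*$. Word $j$ then never belongs to block $J_{j^*}$.

**Algorithm 1. Document and word scores.**

1. Assign the words to blocks $J_1,\dots,J_6$ and the documents to folds $I_1,\dots,I_4$, independently and uniformly at random.
2. If $n\le p$, let $\phi_i^\top$, $i\in I_3$, be the rows of $\sqrt n$ times the matrix of top $K$ left singular vectors of $Y_{J_5I_3}^\top Y_{J_5I_4}$. If $n>p$, let $\Psi$ be $\sqrt p$ times the matrix of top $K$ left singular vectors of $Y_{J_5I_4}Y_{J_6I_4}^\top$, and put $\phi_i=\Psi^\top Y_{J_5,i}/N$.
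3. For $u\le4$, $j\in J_u$ and $i\in I_1\cup I_2$, compute
$$
U_j=\frac1{nm}\sum_{l\in I_3}Y_{jl}\phi_l,\qquad z_i^u=\frac1N\sum_{j\in J_u}Y_{ji}U_j .
$$
4. Express the scores in a common basis:
$$
x_i^u=\Big(\sum_{l\in I_1}z_l^1z_l^{u^*\top}\Big)\Big(\sum_{l\in I_1}z_l^uz_l^{u^*\top}\Big)^{-1}z_i^u .
$$
5. For $t=3,4$, repeat Steps 2 and 3 with $(I_3,I_4)$ replaced by $(I_2,I_{7-t})$. Call the resulting block-1 scores $\tilde z_i$, $i\in I_1\cup I_t$. For $i\in I_t$, put
$$
x_i^1=\Big(\sum_{l\in I_1}z_l^1z_l^{3\top}\Big)\Big(\sum_{l\in I_1}\tilde z_lz_l^{3\top}\Big)^{-1}\tilde z_i .
$$
6. For every word $j$ and $t=1,2$, compute
$$
\hat f_j^t=\Big(\sum_{i\in I_t}z_i^{j^*}z_i^{1\top}\Big)^{-1}\sum_{i\in I_t}z_i^{j^*}Y_{ji}/m,
$$
and write $\hat f_j=\hat f_j^1$.

### 3.2. Recovery of the Topic Basis

One quadratic form determines the basis only up to a rotation. We therefore estimate two weighted averages of the diagonal forms in (2). Let $P_k$ be the set of $q$ known anchor words of topic $k$.

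**Algorithm 2. Estimation of $A$ and $W$.**

1. Draw $\theta$ uniformly from the unit sphere of $\mathbb R^K$. For $j\in J_1$, put $\pi_j^0=1$ and $\pi_j^1=\theta^\top U_j$.
2. For $r=0,1$, put $R_i^r=(pm^2)^{-1}\sum_{j\in J_1}\pi_j^rY_{ji}(Y_{ji}-1)$. Solve
$$
\sum_{i\in I_1}\big(R_i^r-x_i^{1\top}\hat T_r\,x_i^2\big)\,x_i^3\odot x_i^4=0
$$
for the symmetric matrix $\hat T_r$, and put
$$
\hat Q_r=\hat T_r-\frac1p\sum_{j\in J_1}\pi_j^r\,\hat f_j^1\odot\hat f_j^2 .
$$
3. If $\|\hat Q_0\|\ge\eta\sqrt q$, let $y_1,\dots,y_K$ be the eigenvectors of $\hat Q_0^{-1}\hat Q_1$. Otherwise, let them be the columns of the inverse of the matrix whose $k$th row is $q^{-1}\sum_{j\in P_k}\hat f_j^\top$.
4. Put $\bar f=p^{-1}\sum_j\hat f_j$, $\hat h_k=y_k/(\bar f^\top y_k)$ and $\hat H=(\hat h_1,\dots,\hat h_K)$.
5. Output
$$
\hat A_{jk}=\hat h_k^\top\hat f_j/p,\qquad \hat w_i=\hat H^{-1}x_i^1,\qquad \hat{\bar w}=\frac1n\sum_i\hat w_i .
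$$

If an inverse does not exist, or the required eigenvalues are not real and simple, the output is arbitrary. In Section 4, each estimated probability vector is finally replaced by an $\ell_1$-nearest point of the simplex. This at most doubles its error. Section 5 uses the unprojected estimates.

*Remark 1.* The computation consists of three singular value decompositions, weighted sums of the counts, and linear algebra in dimension at most $K^2$. It does not use $\sigma$ or the constant $\kappa$ below. When $p\gg nN$, the individual vectors $U_j$ and $\hat f_j^t$ are mostly noise. Only their averages over words enter $\hat H$.

## 4. Theoretical Results on Estimation

Fix $K$ and a constant $\kappa\ge1$. Throughout,

$$
1\le N\le p,\qquad 0\le\sigma\le1,\qquad 0\le q\le\min\{N,\ p/(2K)\}.
$$

*Assumption 1 (Topics).* $B_{jk}\le\kappa$ for all $j,k$, and $\lambda_{\min}(B^\top B/p)\ge1/\kappa$.

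*Assumption 2 (Weights).* $n^{-1}\sum_i(w_i^\top Qw_i)^2\ge\|Q\|_F^2/\kappa$ for every symmetric matrix $Q$.

*Assumption 3 (Tails).* $\mathbb E(B_{jk}\xi_{jki})^r\le r!\,\kappa^r$ for all $j,k$ and all integers $r\ge1$.

*Assumption 4 (Dispersion).* For all $j,k$, we have $v_{jk}\le\kappa\sigma^2$ and $p^{-1}\sum_jv_{jk}\ge\sigma^2/\kappa$. If $\sigma>0$, the vectors $g_k=\sum_jv_{jk}b_j/\sum_jv_{jk}$ satisfy $\|g_k-g_l\|\ge1/\kappa$ for $k\ne l$.

*Assumption 5 (Known anchor words).* Disjoint sets $P_1,\dots,P_K$ of size $q$ are given. For $j\in P_k$, we have $b_j=B_{jk}\mathbf e_k$ with $B_{jk}\ge1/\kappa$. This is vacuous if $q=0$.

Let $\Theta(q,\sigma)$ be the set of matrices $A,W$ and multiplier laws satisfying these assumptions.

Assumption 2 says that the weights are not concentrated near a quadric. It allows all of them to lie in a small fixed ball inside the simplex. The separation in Assumption 4 says that different topics place their excess variance on different kinds of words. It is automatic under a power law for the variance.

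**Proposition 4.1.** *Suppose that Assumption 1 holds and $v_{jk}=\sigma_k^2B_{jk}^\nu$, where $\nu>0$ and $\sigma^2/\kappa\le\sigma_k^2\le\kappa\sigma^2$. Then Assumption 4 holds, with $\kappa$ replaced by a constant depending only on $\kappa$ and $\nu$.*

Zero inflation, in which $\xi_{jki}$ is a Bernoulli variable rescaled to have variance $\sigma_k^2$, has $\nu=2$. So do gamma multipliers with shape $\sigma_k^{-2}$, which give negative binomial counts within each topic. Gamma multipliers with shape $B_{jk}/\sigma_k^2$ have $\nu=1$ and give a Poisson counterpart of the model of Doyle and Elkan (2009). All three satisfy Assumption 3 after enlarging $\kappa$.

### 4.1. Upper Bounds

**Theorem 4.1.** *For every $\alpha\in(0,1)$ there is $C_0=C_0(K,\kappa,\alpha)$ with the following property. Suppose that $n,p\ge C_0$ and*

$$
nN^2\ge C_0\,p\log^6(np).\tag{3}
$$

*For every parameter in $\Theta(q,\sigma)$ and every $i$, with probability at least $1-\alpha$,*

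$$
\begin{aligned}
\mathcal L_1(\hat A,A)&\le C_0\min\{1,\varepsilon+\rho\},\\
\|\hat w_i-w_i\|_1&\le C_0\min\{1,\eta+\rho\},\\
\|\hat{\bar w}-\bar w\|_1&\le C_0\min\{1,\rho\},
\end{aligned}
$$

*after one relabeling of the topics that does not depend on $i$.*

### 4.2. Lower Bounds

In the next theorem, each loss is minimized over relabelings of the topics. The infima are over all estimators, which may use $\sigma$ and $P_1,\dots,P_K$.

**Theorem 4.2.** *There are $C_1,c_1>0$, depending only on $K$, such that for $\kappa,n,p\ge C_1$ and every $i$,*

$$
\begin{aligned}
&\inf_{\hat A}\sup_{\Theta(q,\sigma)}\mathbb P\big(\mathcal L_1(\hat A,A)\ge c_1\min\{1,\varepsilon+\rho\}\big)\ge1/4,\\
&\inf_{\hat w_i}\sup_{\Theta(q,\sigma)}\mathbb P\big(\|\hat w_i-w_i\|_1\ge c_1\min\{1,\eta+\rho\}\big)\ge1/4,\\
&\inf_{\hat{\bar w}}\sup_{\Theta(q,\sigma)}\mathbb P\big(\|\hat{\bar w}-\bar w\|_1\ge c_1\min\{1,\rho\}\big)\ge1/4 .
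\end{aligned}
$$

The lower bounds do not require (3). If $nN^2\le p$, then $\varepsilon^2\ge N$ and $q_*\le2N$, so all three are of constant order. Condition (3) is therefore necessary up to its logarithmic factor.

The following consequences are read off from the two theorems. Consistency is uniform over the parameter space.

**Corollary 4.1.** *Let $\kappa\ge C_1$, $q=0$, $n,p\to\infty$ and $nN^2/\{p\log^6(np)\}\to\infty$.*

*(a) If $p=o(nN)$, the minimax rate for $A$ is $\sqrt{p/(nN)}$ if and only if $\sigma^2\gtrsim N^{-1/2}$.*

*(b) The prevalence is consistently estimable if and only if*

$$
\sigma^2\gg\frac{\sqrt p}{N\sqrt n}+\frac{p}{nN^{3/2}} .
$$

*The weights $w_i$ are consistently estimable if and only if, in addition, $N\to\infty$.*

*(c) If $\sigma\asymp1$ and $N\to\infty$, then $A$ is consistently estimable if and only if $p=o(nN)$, and $w_i$ is consistently estimable if and only if $p=o(nN^{3/2})$.*

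*Remark 2.* For example, let $N=n$ and $p=n^{9/4}$. A vanishing fraction of the vocabulary appears in the corpus. With $\sigma=0$ and one known anchor word per topic, none of the three targets can be estimated consistently. With $\sigma=1$ and no anchor word, the minimax rate for $w_i$ is $n^{-1/4}$.

*Remark 3.* Revealing the anchor words can only help the statistician. The lower bounds therefore also hold when the anchor words have to be found from the data.

## 5. Statistical Inference for $A$ and $W$

Both estimators are weighted sums of counts, which suggests sandwich standard errors. For $i\in I_1$, define the residuals $\hat e_{ji}=Y_{ji}-m\hat f_j^\top z_i^1$. For an entry $A_{jk}$, put

$$
\hat a_i=\hat h_k^\top\Big(\sum_{l\in I_1}z_l^{j^*}z_l^{1\top}\Big)^{-1}z_i^{j^*},\qquad \hat s_A^2=\frac1{N^2}\sum_{i\in I_1}\hat a_i^2\hat e_{ji}^2 .
$$

For an entry $w_{ki}$, place document $i$ in $I_1$ and put

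$$
\hat a'_j=\mathbf e_k^\top\hat H^{-1}U_j,\qquad \hat s_W^2=\frac1{N^2}\sum_{j\in J_1}(\hat a'_j)^2\hat e_{ji}^2 .
$$

**Theorem 5.1.** *Consider parameters in $\Theta(q,\sigma)$ with $n,p,N\to\infty$, $\varepsilon\to0$ and $nN^2/\{p\log^6(np)\}\to\infty$. Relabel the topics as in Theorem 4.1.*

*(a) If $q_*\to\infty$ and $\|b_j\|$ is bounded away from zero, then $(\hat A_{jk}-A_{jk})/\hat s_A$ converges in distribution to the standard normal, and $\hat s_A\asymp(nNp)^{-1/2}$ with probability tending to one.*

*(b) If $\rho\sqrt N\to0$ and $\lambda_{\min}\{p^{-1}\sum_j(b_j^\top w_i)b_jb_j^\top\}$ is bounded away from zero, then $(\hat w_{ki}-w_{ki})/\hat s_W$ converges in distribution to the standard normal, and $\hat s_W\asymp N^{-1/2}$ with probability tending to one.*

The usual normal intervals are therefore asymptotically valid. Without anchor words, the conditions on $q_*$ and $\rho$ read $\sigma^2\gg N^{-1/2}$ in (a) and $\sigma^2\gg\varepsilon$ in (b). The entry of interest may be zero, and $n$ may be much larger than any power of $N$, subject to the stated conditions.

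The proof shows that $\hat A_{jk}$ is asymptotically equivalent to least squares on $I_1$ with $W$ known. Likewise, $\hat w_{ki}$ is equivalent to least squares on $J_1$ with $A$ known.

## 6. Discussion

This article measured the information in topic-specific over-dispersion in units of anchor words. The resulting rates show when dispersion can replace anchor words, when it improves on them, and how far beyond the size of the corpus the vocabulary can grow.

Several restrictions remain. The number of topics is fixed, whereas Wu, Zhang, and Cai (2022) let it grow. We assume $N\le p$, bounded dispersion, and word probabilities of order at most $1/p$. The multipliers are independent across topics and words. A multiplier shared by all topics would add a multiple of $(b_j^\top w_i)^2$ to (2), and such a term says nothing about the basis. Optimal rates in the presence of an unknown shared component are open. Finally, the sample splitting loses a constant factor in efficiency, and we have not studied the procedure numerically.

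## Appendix: Proofs

### A.1. Conventions and Elementary Bounds

In Sections A.1–A.3, constants may depend on $K,\kappa,\alpha$. We write $X=O_P(a)$ if the probability of $\|X\|>Ca$ can be made as small as desired by increasing $C$. A bounded number of such statements is used, and $C_0$ is chosen last. A square matrix is called *regular* if its singular values lie in an interval $[c,C]$ with $c>0$. The variance of a vector or tensor is its expected squared Euclidean distance from its mean.

Put

$$
\ell=\log(np),\qquad\delta=\varepsilon\eta,\qquad\gamma=\eta/\sqrt n,\qquad e_{ji}=Y_{ji}-\mathbb EY_{ji}.
$$

Note that $nm=\varepsilon^{-2}$ and $n\varepsilon^2=p/N\ge1$. Together with (3), this gives

$$
\eta^2\le2,\qquad \varepsilon/\sqrt p\le\gamma,\qquad\gamma^2(1+\varepsilon^2)\le2\delta^2,\qquad\gamma^2\le3\rho^2.\tag{A.1}
$$

For the last inequality, $\gamma^2/\rho^2=q/p+q/(nN)+\sigma^4N/p$.

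By Assumption 3 and convexity, the Poisson intensity $\lambda$ of any cell satisfies $\mathbb E\lambda^r\le r!(\kappa m)^r$. These are the factorial moments of the count, and $m\le1$. Hence

$$
\begin{gathered}
\mathbb EY_{ji}\le\operatorname{Var}Y_{ji}\lesssim m,\qquad\mathbb Ee_{ji}^4\lesssim m,\\
\operatorname{Var}\{Y_{ji}(Y_{ji}-1)\}\lesssim m^2,\qquad\mathbb E\exp(cY_{ji})\le\exp(m).
\end{gathered}\tag{A.2}
$$

The last bound follows from $\mathbb E(1+s)^{Y_{ji}}\le(1-s\kappa m)^{-1}$ with $s=1/(2\kappa)$.

By Chebyshev's inequality, a sum of bounded terms over a block differs from one sixth of the total by $O_P(\sqrt p)$. The analogous statement holds for folds. We may thus condition on a partition in which the blocks have size of order $p$, the folds have size of order $n$, and Assumptions 1, 2 and 4 hold within each block and fold with other constants. Taking $Q=xx^\top$ in Assumption 2 shows that $n^{-1}\sum_{i\in I_t}w_iw_i^\top$ is regular.

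### A.2. The Spectral Step

We use Theorem I of Tropp (2016). For independent centered $d_1\times d_2$ random matrices $S_j$, with sum $S$,

$$
(\mathbb E\|S\|^2)^{1/2}\le\sqrt{C_d\,\mathsf v}+C_d\big(\mathbb E\max_j\|S_j\|^2\big)^{1/2},
$$

where $C_d=4(1+2\lceil\log(d_1+d_2)\rceil)$ and $\mathsf v=\max\{\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|\}$.

**Lemma A.1.** *Let $Z\in\mathbb R^{a\times b}$ and $Z'\in\mathbb R^{a'\times b}$ be disjoint submatrices of $Y$, or of $Y^\top$, with $a\asymp a'$. Suppose that $\mathbb EZ=mLR^\top$ and $\mathbb EZ'=mL'R^\top$. Suppose that $L,L',R$ have $K$ columns and bounded rows, and that $L^\top L/a$, $L'^\top L'/a$ and $R^\top R/b$ are regular. Let $P$ project onto the top $K$ left singular space of $ZZ'^\top$. Then*

$$
\mathbb E\|(I-P)L\|\lesssim\sqrt a\,(\sqrt\chi+\chi),\qquad\chi=\frac{\ell^3}{bm}+\frac{\ell^3}{abm^2}.
$$

*Proof.* Let $Z_j,Z_j'$ be the columns, and put $S_j=Z_jZ_j'^\top-\mathbb EZ_jZ_j'^\top$. By independence, $\mathbb ES_jS_j^\top\preceq\mathbb E\|Z_j'\|^2\,\mathbb EZ_jZ_j^\top$, and symmetrically for $\mathbb ES_j^\top S_j$. Thus (A.2) gives $\mathsf v\lesssim b\cdot am\cdot(m+am^2)$.

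The exponential moment in (A.2) and a union bound show that the largest entry of $Z$ has second moment $O(\ell^2)$. They also show that its largest column sum has second moment $O((am+\ell)^2)$. Since $\|Z_j\|^2$ is at most the product of these two quantities, $\mathbb E\max_j\|Z_j\|^2\lesssim(am+\ell)\ell$. The same holds for $Z'$, which is independent of $Z$. Therefore $(\mathbb E\max_j\|S_j\|^2)^{1/2}\lesssim(am+\ell)\ell$, and Tropp's inequality yields

$$
\mathbb E\|S\|\lesssim abm^2(\sqrt\chi+\chi).
$$

The matrix $\mathbb EZZ'^\top=L(m^2R^\top RL'^\top)$ has rank $K$. By Weyl's inequality, $\|(I-P)ZZ'^\top\|\le\|S\|$, so $\|(I-P)\mathbb EZZ'^\top\|\le2\|S\|$. Finally, the $K$th singular value of $m^2R^\top RL'^\top$ is at least $cm^2b\sqrt a$. ∎

### A.3. Proof of Theorem 4.1

The projected estimates have bounded loss. We may therefore assume that $\rho$ is below any fixed small constant.

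**Step 1: the pilot scores.** Step 2 of Algorithm 1 is the setting of Lemma A.1, with $a\asymp\min(n,p)$ and $b\asymp\max(n,p)$. By (3), $abm^2\asymp nN^2/p\ge C_0\ell^6$, and $bm\gtrsim(abm^2)^{1/2}$. Thus $\chi\lesssim C_0^{-1/2}$, and $L^\top PL/a$ is regular outside an event of small probability.

Put $G=n^{-1}\sum_{i\in I_3}\phi_iw_i^\top$. If $n\le p$, then $G^\top G=L^\top PL/n$ and $n^{-1}\sum_i\|\phi_i\|^2=K$.

If $n>p$, the matrix $H_5=\Psi^\top B_{J_5}/p$ is regular. Given $\Psi$, the $\phi_i$ are independent, with means $H_5w_i$ and variances $O(1/N)$. Hence $G=H_5\,n^{-1}\sum_{I_3}w_iw_i^\top+O_P((nN)^{-1/2})$.

In both cases, $G$ is regular and $n^{-1}\sum_i\|\phi_i\|^2=O_P(1)$.

The $\phi_i$ depend only on words in $J_5\cup J_6$. Given them, the $U_j$ are independent, with means $Gb_j$ and variances $O(\varepsilon^2)$. Consequently,

$$
\frac1p\sum_j\|U_j-Gb_j\|^2=O_P(\varepsilon^2),\qquad\frac1p\sum_j\|U_j\|^2=O_P(1+\varepsilon^2),\tag{A.3}
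$$

and

$$
H_u:=\frac1p\sum_{j\in J_u}U_jb_j^\top=G\,\frac1p\sum_{j\in J_u}b_jb_j^\top+O_P(\varepsilon/\sqrt p).\tag{A.4}
$$

Since $\varepsilon/\sqrt p=(nN)^{-1/2}$ is small, $H_1,\dots,H_4$ are regular. For $\sigma>0$, the same argument gives

$$
\tilde g_k:=\frac{\sum_{j\in J_1}v_{jk}U_j}{\sum_{j\in J_1}v_{jk}}=G\,\frac{\sum_{j\in J_1}v_{jk}b_j}{\sum_{j\in J_1}v_{jk}}+O_P(\varepsilon/\sqrt p).
$$

So the $\tilde g_k$ are bounded and separated by a constant. For a unit vector $x$, $\mathbb P(|\theta^\top x|\le s)\lesssim s$. Hence, outside an event of small probability, the numbers $\vartheta_k=\theta^\top\tilde g_k$ are also bounded and separated by a constant.

We now condition on $\theta$ and on the folds $I_3,I_4$, within these events. Define

$$
H=H_1,\qquad x_i=Hw_i,\qquad f_j=H^{-\top}b_j .
$$

The vectors $x_i$ and $f_j$ are bounded, and $\mathbb EY_{ji}=mf_j^\top x_i$.

**Step 2: the document scores.** For $i\in I_1\cup I_2$, the $z_i^u$ are independent over $(i,u)$, with means $H_uw_i$. By (A.2) and (A.3), their variances are $O(p(1+\varepsilon^2)m/N^2)=O(\eta^2)$.

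Since $\eta^2\le2$, a tensor product of scores from distinct blocks also has variance $O(\eta^2)$. Its average over a fold is therefore within $O_P(\gamma)$ of its mean. Note that $\gamma\le\sqrt{2/n}$ is small. It follows that the matrix multiplying $z_i^u$ in Step 4 of Algorithm 1 equals $HH_u^{-1}+O_P(\gamma)$.

For Step 5 of Algorithm 1, apply Step 1 of this proof to the new pilot folds, obtaining a regular matrix $\tilde H$. Given all folds except $I_1$, the matrix multiplying $\tilde z_i$ equals $H\tilde H^{-1}+O_P(\gamma)$. Separately, given only the new pilot folds, the $\tilde z_i$ with $i\in I_t$ are independent, with means $\tilde Hw_i$ and variances $O(\eta^2)$. A union bound combines these two statements. Thus, for every document $i$,

$$
x_i^1-x_i=O_P(\eta),\qquad\frac1n\sum_{l=1}^n(x_l^1-x_l)=O_P(\gamma).\tag{A.5}
$$

**Step 3: the word scores.** For $t=1,2$, we have the identity

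$$
\hat f_j^t=\hat M^{-1}(\bar Mf_j+\zeta_j^t),\tag{A.6}
$$

where

$$
\hat M=\frac1n\sum_{i\in I_t}z_i^{j^*}z_i^{1\top},\qquad\bar M=\frac1n\sum_{i\in I_t}z_i^{j^*}x_i^\top,\qquad\zeta_j^t=\frac1{nm}\sum_{i\in I_t}z_i^{j^*}e_{ji}.
$$

The matrices depend only on $(t,j^*)$, so there are four pairs. By Step 2, $\hat M$ is regular and $\hat M-\bar M=O_P(\gamma)$.

Since $j\notin J_{j^*}$, the vector $\zeta_j^t$ is centered and $\mathbb E\|\zeta_j^t\|^2\lesssim\varepsilon^2$. Among words with the same $j^*$, the $\zeta_j^t$ are independent and centered given the scores $z_i^{j^*}$. Hence, for any fixed nonempty set $S$ of words,

$$
\frac1{|S|}\sum_{j\in S}(\hat f_j-f_j)=O_P\Big(\gamma+\frac{\varepsilon}{\sqrt{|S|}}\Big),\qquad\frac1p\sum_j\|\hat f_j-f_j\|=O_P(\gamma+\varepsilon).\tag{A.7}
$$

**Step 4: the quadratic forms.** Let $D_r=p^{-1}\sum_{j\in J_1}\pi_j^r\operatorname{diag}(v_j)$ and $Q_r=H^{-\top}D_rH^{-1}$. We show that

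$$
\hat Q_r=Q_r+O_P(\delta),\qquad r=0,1.\tag{A.8}
$$

By (A.3), $p^{-1}\sum_j(\pi_j^r)^2\lesssim1+\varepsilon^2$. By (2), $\mathbb ER_i^r=x_i^\top T_rx_i$, where

$$
T_r=\frac1p\sum_{j\in J_1}\pi_j^rf_jf_j^\top+Q_r,\qquad\|T_r\|\lesssim\sqrt{1+\varepsilon^2}.
$$

By (A.2),

$$
\operatorname{Var}R_i^r\lesssim\frac{1+\varepsilon^2}{pm^2}=n\delta^2 .
$$

The variables $R_i^r,z_i^3,z_i^4$ are independent. So the average of $R_i^rz_i^3z_i^{4\top}$ over $I_1$ has variance $O(\delta^2+(1+\varepsilon^2)\gamma^2)$, which is $O(\delta^2)$ by (A.1).

On symmetric matrices, define

$$
\mathcal M(T)=\frac1n\sum_{i\in I_1}(x_i^\top Tx_i)\,x_ix_i^\top .
$$

This operator is regular by Assumption 2. Using Step 2 and (A.1), the equation for $\hat T_r$, divided by $n$, takes the form

$$
\{\mathcal M+O_P(\gamma)\}(\hat T_r)=\mathcal M(T_r)+O_P(\delta).
$$

Hence $\hat T_r-T_r=O_P(\delta+\gamma\|T_r\|)=O_P(\delta)$.

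Next, substitute (A.6) into $p^{-1}\sum_{j\in J_1}\pi_j^r\hat f_j^1\hat f_j^{2\top}$. The term containing no $\zeta$ equals $p^{-1}\sum_j\pi_j^rf_jf_j^\top+O_P(\gamma\sqrt{1+\varepsilon^2})$. Up to bounded matrix factors, the other terms are the following sums or their transposes:

$$
\frac1p\sum_{j\in J_1}\pi_j^r\zeta_j^tf_j^\top,\qquad\frac1p\sum_{j\in J_1}\pi_j^r\zeta_j^1\zeta_j^{2\top}.
$$

Their summands are centered and uncorrelated, because the two folds are independent. Their second moments are therefore at most of order

$$
\frac{(1+\varepsilon^2)\varepsilon^2}p=\frac{N\delta^2}p\le\delta^2\qquad\text{and}\qquad\frac{(1+\varepsilon^2)\varepsilon^4}p=\frac{\delta^2}n .
$$

This proves (A.8).

**Step 5: the basis.** Put $\rho_D=\delta/\sigma^2$ and $\rho_P=\varepsilon/\sqrt q$, so that $\rho^{-2}=\rho_D^{-2}+\rho_P^{-2}$.

Suppose first that $\rho_D$ is small. The matrix $Q_0/\sigma^2$ is regular, and $Q_0^{-1}Q_1=H\operatorname{diag}(\vartheta)H^{-1}$. By (A.8),

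$$
\hat Q_0^{-1}\hat Q_1=H\operatorname{diag}(\vartheta)H^{-1}+O_P(\rho_D).
$$

The $\vartheta_k$ are separated and $H$ is regular. The perturbed eigenvalues are therefore real and simple. After relabeling, the eigenvectors give the directions of the columns $h_k$ of $H$ with error $O_P(\rho_D)$.

Suppose next that $\rho_P$ is small. By (A.7), the matrix of anchor averages equals $\operatorname{diag}(\beta_1,\dots,\beta_K)H^{-1}+O_P(\gamma+\rho_P)$, where $\beta_k=q^{-1}\sum_{j\in P_k}B_{jk}\asymp1$. The columns of its inverse give the same directions with error $O_P(\gamma+\rho_P)$.

It remains to check the choice between the two methods. By (A.8),

$$
c/\rho_D-C\le\|\hat Q_0\|/\delta\le C/\rho_D+C .
$$

The algorithm compares the middle quantity with $\eta\sqrt q/\delta=1/\rho_P$. Let $\rho'$ be $\rho_D$ or $\rho_P$, according to the method chosen. In either case, $1/\rho\lesssim1/\rho'+1$. As $\rho$ is small, $\rho'\lesssim\rho$.

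Finally, (A.7) and (A.1) give $\bar f=H^{-\top}\mathbf 1+O_P(\gamma)$, and $h_k^\top H^{-\top}\mathbf 1=1$. The normalization in Step 4 of Algorithm 2 thus yields

$$
\hat H=H+O_P(\gamma+\rho)=H+O_P(\rho).\tag{A.9}
$$

**Step 6: conclusion.** Since $b_j=H^\top f_j$, (A.7) and (A.9) give $\mathcal L_1(\hat A,A)=O_P(\varepsilon+\rho)$. Since $w_i=H^{-1}x_i$, (A.5) and (A.9) give the other two bounds. ∎

### A.4. Proof of Theorem 4.2

Constants in this section depend only on $K$. We use two standard facts (Tsybakov 2009, Chapter 2). If two laws, possibly mixtures over priors, have Kullback–Leibler divergence at most $1/8$, then every test errs with probability at least $3/8$ under one of them. If all neighboring laws in a family indexed by $\{\pm1\}^g$ satisfy this bound, then Assouad's lemma gives a maximal expected Hamming error of at least $3g/8$.

**Lemma A.2.** *Let $\lambda,\lambda'$ be random vectors in $[a,Cm]^M$, where $a=m/4$ and $Mm\le K$. Let $\mathsf P,\mathsf P'$ be the corresponding mixtures of product Poisson laws. For a multi-index $\tau$, put $\Delta_\tau=\mathbb E(\lambda'-a\mathbf 1)^\tau-\mathbb E(\lambda-a\mathbf 1)^\tau$. Then*

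$$
\operatorname{KL}(\mathsf P'\|\mathsf P)\le\chi^2(\mathsf P'\|\mathsf P)\lesssim\sum_\tau\frac{\Delta_\tau^2}{\tau!\,a^{|\tau|}}.
$$

*Proof.* Let $\mathsf p_\lambda$ be the product Poisson mass function. Since every intensity is at least $a$, we have $\mathsf P(y)\ge e^{-CMm}\mathsf p_{a\mathbf 1}(y)$. Also,

$$
\sum_y\frac{\mathsf p_\lambda(y)\mathsf p_{\lambda'}(y)}{\mathsf p_{a\mathbf 1}(y)}=\exp\{(\lambda-a\mathbf 1)^\top(\lambda'-a\mathbf 1)/a\}.
$$

Apply this identity to each term of $\sum_y\{\mathsf P'(y)-\mathsf P(y)\}^2/\mathsf p_{a\mathbf 1}(y)$, using independent copies of the mixing vectors, and expand the exponential. ∎

**The base model.** Give the words in $P_k$ the row $b_j=\mathbf e_k$ and no multiplier noise. Divide the other words into $g=\lfloor(p-Kq)/K\rfloor\ge p/(4K)$ groups of size $K$. Leftover words receive zero rows.

In each group, use the $K$ rows

$$
\beta(\mathbf 1+K\mathbf e_k)/2,\quad k=1,\dots,K,\qquad\text{where }\beta=\frac{p-q}{gK}\in[1,4],
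$$

in some cyclic order. Call the resulting matrix $B^0$. Its columns sum to $p$. For words in the groups, let

$$
B^0_{jk}\xi_{jki}=B^0_{jk}+\frac\sigma4\sqrt{B^0_{jk}}\;\omega_{jki},
$$

where the $\omega_{jki}$ are independent uniform signs.

Put $w^\circ=\mathbf e_1/2+\mathbf 1/(2K)$, and let the $w_i$ cycle through the points

$$
\tfrac34w^\circ+\tfrac18(\mathbf e_k+\mathbf e_l),\qquad k\le l .
$$

These are images of the points $(\mathbf e_k+\mathbf e_l)/2$ under an invertible linear map. No nonzero quadratic form vanishes on all of them, so Assumption 2 holds. Every coordinate is at least $3/(8K)$, and the first exceeds all others by at least $1/8$.

For $\sigma>0$, a direct calculation gives $g_k-g_l=\beta K(\mathbf e_k-\mathbf e_l)/4$. Assumptions 1–5 thus hold for large $\kappa$ and every choice of cyclic orders. They continue to hold under each perturbation below when $0\le t\le t_0(K)$. All intensities in the groups then lie in $[m/4,Cm]$.

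**The term $\rho$.** Let $O_t$ be the identity matrix with its leading $2\times2$ block replaced by

$$
\begin{pmatrix}\cos t&\sin t\\-\sin t&\cos t\end{pmatrix}.
$$

Put $d(t)=O_t\mathbf 1$ and $\Gamma_t=\operatorname{diag}(d(t))O_t$. Then $\mathbf 1^\top\Gamma_t=\mathbf 1^\top$.

Replace $w_i$ by $\Gamma_tw_i$. For words in the groups, replace $b_j^\top$ by $b_j^\top\Gamma_t^{-1}$, and divide the additive noise of topic $k$ by $d_k(t)$. Leave the anchor rows unchanged. All column sums are preserved.

The first coordinate of $w_i$ increases by $t(w_{1i}+w_{2i})+O(t^2)\ge t/4$, and it remains the largest coordinate. So $w_i$ and $\bar w$ move by at least $ct$, even after relabeling. For fixed cyclic orders the same is true of $A$. Indeed, its first column moves by $t$ times the difference of the first two columns on the groups, up to $O(t^2)$, and its columns are a constant distance apart.

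The anchor cells are Poisson, with means of order $m$ that change by $O(mt)$. They contribute

$$
O(qnmt^2)=O(qt^2/\varepsilon^2)\tag{A.10}
$$

to the divergence. In the groups, the intensity is

$$
\lambda_{ji}(t)=\mu_{ji}+m\sigma Z_{ji}(t),\qquad Z_{ji}(t)=\frac14\sum_k\sqrt{B_{jk}^0}\,\omega_{jki}\,(O_tw_i)_k,
$$

where $\mu_{ji}$ does not depend on $t$. Both $Z=Z_{ji}(t)$ and its derivative $\dot Z$ are bounded and centered. For $r\ge1$ and $\mu=\mu_{ji}$, therefore,

$$
\frac{d}{dt}\mathbb E(\lambda_{ji}(t)-a)^r=rm\sigma\,\mathbb E\Big[\dot Z\big\{(\mu-a+m\sigma Z)^{r-1}-(\mu-a)^{r-1}\big\}\Big].
$$

This vanishes for $r=1$ and is at most $r^2(Cm)^r\sigma^2$ in absolute value. Given the cyclic orders, the cells are independent. For any collection of cells in the groups, it follows that

$$
|\Delta_\tau|\le|\tau|^2(Cm)^{|\tau|}\sigma^2t,\qquad\Delta_\tau=0\ \text{ if all entries of $\tau$ are at most 1}.\tag{A.11}
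$$

These bounds persist after averaging over the orders.

*Case $\varepsilon\le1$.* Fix the orders and apply Lemma A.2 to each cell, with $M=1$. By (A.11), each contributes $O(m^2\sigma^4t^2)$. The total is

$$
O(npm^2\sigma^4t^2)=O(\sigma^4Nt^2/\varepsilon^2).
$$

*Case $\varepsilon>1$.* Draw the cyclic order of each group independently and uniformly. Apply Lemma A.2 to each whole group, so that $M=Kn$ and $Mm=K/\varepsilon^2\le K$. After averaging over the order,

$$
\mathbb EZ_{ji}(t)^2=\frac\beta{16}\|O_tw_i\|^2=\frac\beta{16}\|w_i\|^2,
$$

which does not depend on $t$. Together with (A.11), this shows that $\Delta_\tau=0$ for all $|\tau|\le2$.

For $|\tau|=r$, the sum of $1/\tau!$ over multi-indices with some entry above 1 is $1/r!$ times the number of sequences in $\{1,\dots,M\}^r$ with a repetition. It is thus at most $r^2M^{r-1}/r!$. Each group contributes at most

$$
C\sigma^4t^2\sum_{r\ge3}\frac{r^6(Cm)^rM^{r-1}}{r!}\lesssim\sigma^4t^2m^3n^2 .
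$$

The total is $O(pn^2m^3\sigma^4t^2)=O(\sigma^4Nt^2/\varepsilon^4)$.

Adding (A.10), the divergence is $O(t^2q_*/\varepsilon^2)=O(t^2/\rho^2)$ in both cases. Take $t=c\min\{1,\rho\}$. Since $W$ does not depend on the orders, this proves a lower bound of order $\min\{1,\rho\}$ for $w_i$ and $\bar w$. It proves the same bound for $A$ when $\varepsilon\le1$.

**The term $\eta$.** In the base model, replace only $w_i$ by $w_i+t(\mathbf e_1-\mathbf e_2)$. Its largest coordinate moves by $t$. If the signs $\omega$ are revealed, the divergence is $O(pmt^2)=O(Nt^2)$. This gives the lower bound $c/\sqrt N$, which is of order $\eta$ when $\varepsilon\le1$.

For $\varepsilon>1$, randomize the orders and apply Lemma A.2 to each group. The average row is $\beta\mathbf 1$, so $\Delta_\tau=0$ for $|\tau|=1$. Also, $\Delta_\tau=0$ unless $\tau$ involves document $i$, and always $|\Delta_\tau|\le|\tau|(Cm)^{|\tau|}t$.

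At most $rKM^{r-1}$ sequences of $r$ cells involve document $i$. Each group therefore contributes at most

$$
Ct^2\sum_{r\ge2}\frac{r^3(Cm)^rM^{r-1}}{r!}\lesssim nm^2t^2 .
$$

Including the anchor cells, the divergence is $O((pnm^2+qm)t^2)$. This is $O(Nt^2/\varepsilon^2)$, because $q\le nN$. Take $t=c\min\{1,\varepsilon/\sqrt N\}$.

**The term $\varepsilon$.** Fix the orders and the additive noise laws. For $s\in\{\pm1\}^g$, add $ts_h$ and $-ts_h$ to the first coordinates of the first two rows of group $h$. With the signs $\omega$ revealed, neighboring hypotheses have divergence $O(nmt^2)$. This is at most $1/8$ for $t=c\min\{1,\varepsilon\}$.

By Assouad's lemma, any estimate of $s$ has expected Hamming error at least $3g/8$ for some $s$. The error is then at least $g/8$ with probability at least $2/7$.

Given $\hat A$, relabel it to be closest to $B^0/p$, and estimate $s$ by the nearest hypothesis. If the loss of $\hat A$ is at most a small multiple of $t$, this is the optimal relabeling, since the columns of $B^0/p$ are a constant distance apart. Each differing coordinate of $s$ contributes $4t/p$ to $\mathcal L_1$, and $g\asymp p$. So the loss is at least $ct$ with probability at least $2/7$.

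When $\varepsilon>1$, this bound is already of constant order. Taking the larger of the relevant bounds for each target completes the proof. ∎

### A.5. Proof of Theorem 5.1

Here $\eta\to0$ and $\gamma\asymp(nN)^{-1/2}$. Thus $\gamma=o(\varepsilon)$ and $\gamma=o(N^{-1/2})$. We use the notation of Section A.3 and the identity

$$
\hat e_{ji}-e_{ji}=-m\{\hat f_j^\top(z_i^1-x_i)+(\hat f_j-f_j)^\top x_i\}.\tag{A.12}
$$

**(a)** Put $\Sigma=n^{-1}\sum_{i\in I_1}w_iw_i^\top$ and $a_i=\mathbf e_k^\top\Sigma^{-1}w_i$. We have

$$
\hat M=H_{j^*}\Sigma H^\top+o_P(1),\qquad\zeta_j^1=\frac{H_{j^*}}{nm}\sum_{i\in I_1}w_ie_{ji}+O_P(\varepsilon\eta).
$$

Since $\rho=o(\varepsilon)$, (A.6) and (A.9) give

$$
p(\hat A_{jk}-A_{jk})=\frac1{nm}\sum_{i\in I_1}a_ie_{ji}+o_P(\varepsilon).
$$

By (A.2), the sum $\sum_ia_ie_{ji}$ has variance $O(nm)$. Its variance is also at least

$$
m\sum_ia_i^2\,b_j^\top w_i\ \ge\ \frac m\kappa\sum_ia_i^2(b_j^\top w_i)^2\ \gtrsim\ nm .
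$$

The last step applies Assumption 2 to $Q=(\Sigma^{-1}\mathbf e_k)\odot b_j$, using $\|x\odot y\|_F^2\ge\|x\|^2\|y\|^2/2$.

The fourth-moment Lyapunov ratio is $O(1/(nm))=O(\varepsilon^2)$, so the sum is asymptotically normal. By the same moment bound, $\sum_ia_i^2e_{ji}^2$ is ratio-consistent for its variance.

It remains to show that $(nm)^{-1}\sum_i(n\hat a_i\hat e_{ji}-a_ie_{ji})^2=o_P(1)$. With factors that do not depend on $i$,

$$
|n\hat a_i-a_i|\le o_P(1)+O_P(1)\|z_i^{j^*}-H_{j^*}w_i\|,\qquad|n\hat a_i|\le O_P(1)\|z_i^{j^*}\|.
$$

Since $z_i^{j^*}$ is independent of $e_{ji}$, the first bound gives $(nm)^{-1}\sum_i(n\hat a_i-a_i)^2e_{ji}^2=o_P(1)$. Since $z_i^{j^*}$ is independent of $z_i^1$, the second bound and (A.12) give

$$
\frac1{nm}\sum_i(n\hat a_i)^2(\hat e_{ji}-e_{ji})^2=O_P\{m(\eta^2+\varepsilon^2)\}=o_P(1).
$$

Slutsky's theorem proves (a).

**(b)** Put $\Sigma_B=p^{-1}\sum_{j\in J_1}b_jb_j^\top$ and $a'_j=\mathbf e_k^\top\Sigma_B^{-1}b_j$. By (A.3), (A.4), (A.9) and $\rho=o(N^{-1/2})$,

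$$
\hat w_{ki}-w_{ki}=\frac1N\sum_{j\in J_1}a'_je_{ji}+o_P(N^{-1/2}).
$$

The eigenvalue condition passes to the random block $J_1$ by Chebyshev's inequality. So $\sum_ja'_je_{ji}$ has variance of order $N$, and its Lyapunov ratio is $O(1/N)$. As before, it is asymptotically normal, and $\sum_j(a_j')^2e_{ji}^2$ is ratio-consistent for its variance.

Next, $|\hat a'_j-a'_j|\le o_P(1)+O_P(1)\|U_j-Gb_j\|$, and $U_j$ is independent of $e_{ji}$. Hence (A.3) gives $N^{-1}\sum_j(\hat a'_j-a'_j)^2e_{ji}^2=o_P(1)$.

Given the pilot folds, $\mathbb E\|\zeta_j^1\|^2\lesssim\varepsilon^2$ uniformly in $j$. Thus (A.6) gives $p^{-1}\sum_j\|U_j\|^2\|\hat f_j-f_j\|^2=O_P(\varepsilon^2)$. With (A.12), we obtain

$$
\frac1N\sum_j(\hat a'_j)^2(\hat e_{ji}-e_{ji})^2=O_P\{m(\eta^2+\varepsilon^2)\}=o_P(1).
$$

This proves (b). ∎

### A.6. Proof of Proposition 4.1

Let $x,y$ be columns $k\ne l$ of $B$, and let $\langle\cdot\rangle$ denote the average over words. Since $\langle x\rangle=1$ and $0\le x_j\le\kappa$, we have $\langle x^\nu\rangle\asymp1$. The same holds for $y$. This gives the first two conditions of Assumption 4.

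Let $\sigma>0$. Restrict $g_k$ and $g_l$ to coordinates $k$ and $l$. Their determinant, multiplied by $\langle x^\nu\rangle\langle y^\nu\rangle$, equals

$$
\langle x^{\nu+1}\rangle\langle y^{\nu+1}\rangle-\langle x^\nu y\rangle\langle xy^\nu\rangle=\frac1{2p^2}\sum_{j,j'}(s-s')(s^\nu-s'^\nu),
$$

where $s=x_jy_{j'}$ and $s'=x_{j'}y_j$. Every summand is nonnegative. By Assumption 1,

$$
\frac1{2p^2}\sum_{j,j'}(s-s')^2=\langle x^2\rangle\langle y^2\rangle-\langle xy\rangle^2\ge\kappa^{-2}.
$$

Since $s,s'\in[0,\kappa^2]$, a constant fraction of the pairs have $|s-s'|\ge c$. The determinant is therefore bounded below by a positive constant. The coordinates of $g_k$ are at most $\kappa$, so the determinant is also at most $2\kappa\|g_k-g_l\|$. ∎
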